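\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Identifiability of controlled latent dynamic systems under observation noise of unknown form, with application to spacecraft attitude control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Guarantees for controlling a latent dynamic system usually assume that each observation determines the state. Sensor noise breaks this assumption, and at a fixed frame rate it cannot in general be averaged away. In this work, we ask whether the dynamics and the noise can still be told apart when both are unknown. We consider smooth, deterministic, invertible and controllable plants with an open set of inputs. They are observed through a continuous memoryless channel that maps different state distributions to different observation distributions. We prove that the joint law of inputs and observations determines the state space, the dynamics, the channel and the initial distribution up to a diffeomorphism, in two cases. In the first, some periodic orbit has no multiplier equal to one, and the models satisfy a compactness and rank condition. The plant may be chaotic and the noise arbitrarily strong, since the proof extracts periodic orbits from the data by a trace formula and never estimates the state. In the second, some periodic orbit has no multiplier outside the unit disc, and distant states produce distant observations. In both cases, every tracking guarantee for the learned model holds for the plant. In contrast, the observations along any one finite input sequence need not determine even the state dimension. As an application, a latent spacecraft attitude model is identifiable at every noise level and sampling period, and can be regulated locally with zero asymptotic error, with high probability.
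\end{abstract}

\section{Introduction}

A spacecraft or robot that acts on images or learned features has to infer its state from them. A stability proof in learned coordinates says something about the physical system only if these coordinates are identifiable. Zhang and Xie \cite{zx} carried out this program for a class of affine nonlinear plants, building on \cite{ahuja,zx0}. They learn an encoder and a latent model, show that the encoder recovers the state, and obtain asymptotic tracking by feedback linearization.

Their theory assumes a noise-free observation $x=g(z)$, and their experiments show how much this matters. Training noise of standard deviation $0.01$, redrawn at each frame, made the closed loop unstable. Regression on noisy states is known to be biased \cite{herz}, so a different loss is needed. But there is a prior question. If the dynamics, the mixing function and the noise are all unknown, do the data determine the plant at all?

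Existing results answer this under extra structure. Recent theorems for Gaussian latent world models keep a deterministic observation map \cite{klindt,cwm}. Other works use a noise kernel shared by the true and learned models \cite{ivae,tolle}, or unknown additive noise \cite{snica}. For finitely many latent states, three views suffice \cite{kruskal,amr}. The extensions to continuous states in \cite{hs,hushum} assume that an operator between two observed variables is injective, which fails as soon as one pixel is pure noise. Uniqueness theorems in nonlinear realization theory \cite{sussmann} concern exact outputs from a fixed initial state. For noisy chaotic systems, maximum likelihood is consistent up to equality of observed laws \cite{mmnp}, which leaves open what that equality implies. One cannot simply denoise first: the state of a chaotic system under unbounded noise may be unrecoverable even when the model is known \cite{lalley}.

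In this work, we show that the control input resolves the difficulty. Averaging over inputs turns the transfer operators of the plant into trace class operators. The data determine their eigenvalues, hence their traces. The traces are sums over periodic orbits, and almost every input sequence has only finitely many of these. A continuous latent variable is thereby replaced by a finite one. The contributions are the following.

\begin{itemize}
\item For invertible controllable plants and complete memoryless channels, we prove identifiability when one periodic orbit is nondegenerate and the models are confined in the sense of Section \ref{sec:pre} (Theorem \ref{thm:main}). There is no condition on the noise level, the frame rate or the entropy. Closed-loop guarantees then transfer exactly (Theorem \ref{thm:control}).
\item For proper channels, we prove the same when one periodic orbit is not exponentially unstable (Theorem \ref{thm:neutral}). This covers the spacecraft model of \cite{zx} with Gaussian noise and a proper mixing function. We also show that persistent noise forces no error floor in its local set-point regulation.
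\item We show that completeness cannot be weakened to injectivity of the channel. We also show that completeness alone does not support a multi-view argument, with any finite number of views (Proposition \ref{prop:views}).
\end{itemize}

Several tools are borrowed. The operators are the observable operators of \cite{jaeger}. Expressing traces through periodic orbits goes back to \cite{ab,ruelle}, and to \cite{cvit} for noisy maps. The proof of Theorem \ref{thm:neutral} uses the prior-mass argument of posterior consistency \cite{schwartz}. To our knowledge, the use of a trace formula to identify a latent system is new.

\section{Preliminaries}
\label{sec:pre}

\subsection{Latent Dynamic Systems with Noisy Observations}

Inputs take values in a nonempty open set $\U\subset\R^n$ and observations in $\R^m$. A \emph{model} is a system
\begin{equation}
z_0\sim\mu,\qquad z_{t+1}=\Phi_{u_t}(z_t),\qquad x_t\sim K_{z_t},
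\label{model}
\end{equation}
where the frames $x_t$ are drawn independently given the states.

The \emph{plant} is a smooth map $\Phi:M\times\U\to M$ on a manifold of dimension $d\ge1$, and each $\Phi_u$ is an injective local diffeomorphism. This holds for any smooth system $\dot z=f(z,u)$ without finite escape, sampled with a zero-order hold. The state lives in an open set $Z\subset M$ with $\Phi_u(Z)\subset Z$ for all $u$. Often $Z=M$. The initial law $\mu$ is any probability measure on $Z$.

The \emph{channel} is a weakly continuous family $(K_z)_{z\in Z}$ of probability measures on $\R^m$. For $\varphi\in C_b(\R^m)$ we write $K\varphi(z)=\int\varphi\,dK_z$.

A \emph{word} is a sequence $w=(u_0,\dots,u_{L-1})$ with $L\ge1$. We put $\Phi_w=\Phi_{u_{L-1}}\circ\dots\circ\Phi_{u_0}$ and write $vw$ for $v$ followed by $w$. Given $(z,w)$, the states along the way are $z_0=z,z_1,\dots,z_L$. Unless stated otherwise, both the true and the learned model satisfy two assumptions.

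\begin{itemize}
\item[(A1)] \emph{Controllability.} For all $z,y\in Z$ there is a word $w$ with $\Phi_w(z)=y$.
\item[(A2)] \emph{Completeness.} If a finite signed measure $\nu$ on $Z$ satisfies $\int K\varphi\,d\nu=0$ for all $\varphi\in C_b(\R^m)$, then $\nu=0$.
\end{itemize}

Assumption (A2) is the noisy counterpart of an injective mixing function. It holds for $x=g(z)+\xi$ if $g$ is continuous and injective and the characteristic function of $\xi$ is nonzero on a dense set. This includes Gaussian noise and all bounded noise. It also holds for independent Poisson counts with intensities $g(z)$. It implies that the laws $K_z$ of finitely many distinct states are linearly independent.

A word $w$ is \emph{regular at} $z$ if the derivative of $\Phi_w(z)$ with respect to $w$ is onto. A word is regular whenever one of its subwords is regular at the state where it is applied. By (A1) and Sard's theorem, each $z\in Z$ has a regular word. Extending this word, we can steer $z$ to any $y\in Z$ by a regular word.

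A \emph{loop} is a pair $(z,w)$ with $\Phi_w(z)=z$, that is, a periodic orbit under a periodic input. Loops lie in $Z$ unless stated otherwise. The eigenvalues of $D\Phi_w(z)$ are its \emph{multipliers}. The loop is \emph{nondegenerate} if no multiplier equals $1$.

Each identifiability theorem uses one of the following conditions.
\begin{itemize}
\item A model is \emph{confined} if there is a nonnegative $\varphi_*\in C_b(\R^m)$ such that $S=\{z\in Z:K\varphi_*(z)>0\}$ is nonempty, its closure $\bar S$ in $M$ is compact, and a single word $w_*$ is regular at every point of $\bar S$.
\item A model is \emph{proper} if $K\varphi\in C_0(Z)$ for every $\varphi\in C_0(\R^m)$. Here $C_0$ denotes continuous functions vanishing at infinity.
\end{itemize}

\begin{remark}
\label{rem:conf}
If $Z$ has compact closure, one can take $\varphi_*=1$, and confinement places no condition on the channel. If $x=g(z)+\xi$ with $g$ proper, the model is proper. If $\xi$ is also bounded, every compactly supported $\varphi_*$ gives a compact $\bar S\subset Z$.

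For an analytic plant with $\bar S\subset Z$ compact, the word $w_*$ always exists (cf.\ \cite{sw}). Indeed, if $w$ is not regular at some $z\in\bar S$, append a word that is regular at $\Phi_w(z)$. The analytic set of bad points loses $z$, and decreasing sequences of such sets stabilize on compact sets.
\end{remark}

\subsection{Identifiability and Asymptotic Tracking}

Let $P_w$ be the law of $(x_0,\dots,x_L)$ under the word $w$. Hats denote a learned model, whose dimension may differ from $d$. The two models \emph{have the same data} if $P_w=\hat P_w$ for every word. They are \emph{equivalent} if there is a diffeomorphism $\tau:Z\to\hat Z$ such that
\begin{equation}
\tau\circ\Phi_u=\hat\Phi_u\circ\tau\quad(u\in\U),\qquad \hat K_{\tau(z)}=K_z,\qquad \tau_*\mu=\hat\mu .
\label{equiv}
\end{equation}
Equivalent models have the same data, so equivalence is the most that can be identified.

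A reference is a sequence $z_{d,t}$ in a compact subset of $Z$. The controller receives either the laws $K_{z_{d,t}}$ or frames drawn from them. \emph{Asymptotic tracking} means that the distance from $z_t$ to $z_{d,t}$ tends to zero. By compactness, this does not depend on the choice of metric.

\section{Materials and Methods}

\subsection{Learning and Control for Systems with a Nondegenerate Loop}

We first prove identifiability (Section \ref{sec:learn}) and then draw the consequence for control (Section \ref{sec:control}). Section \ref{sec:ext} treats plants such as a free rigid body, whose loops are all degenerate.

\subsubsection{Representation and Model Learning}
\label{sec:learn}

Let the training inputs be i.i.d.\ with a positive density on $\U$, independently of $z_0$. The model is learned by minimizing
\begin{equation}
\sum_{L\ge1}2^{-L}\,\mathbb{E}_{w\in\U^L}\big[\mathrm{MMD}^2(P_w,\hat P_w)\big],
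\label{loss}
\end{equation}
where MMD is the maximum mean discrepancy for a Gaussian kernel \cite{mmd}. The true model attains the value zero. Since $P_w$ is weakly continuous in $w$, a model attains zero exactly when it has the same data as the true one.

\begin{theorem}
\label{thm:main}
Suppose the true and the learned model satisfy (A1) and (A2) and are confined, and the true plant has a nondegenerate loop. If the loss (\ref{loss}) is zero, then the models are equivalent.
\end{theorem}

We need two lemmas. The first is the usual argument of realization theory \cite{sussmann}.

\begin{lemma}
\label{lem:one}
Suppose two models satisfy (A1) and (A2) and have the same data. If there are states $z,\hat z$ with $K_{\Phi_v(z)}=\hat K_{\hat\Phi_v(\hat z)}$ for every word $v$, then the models are equivalent.
\end{lemma}

\begin{proof}
The maps $y\mapsto K_y$ and $\hat y\mapsto\hat K_{\hat y}$ are injective by (A2), and they have the same image by (A1). So $\hat K_{\tau(y)}=K_y$ defines a bijection $\tau$. It satisfies $\tau(\Phi_v(z))=\hat\Phi_v(\hat z)$, and hence $\tau\circ\Phi_u=\hat\Phi_u\circ\tau$.

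Every state is reached from $z$ by a regular word. Near that state, $v\mapsto\Phi_v(z)$ has a smooth right inverse $y\mapsto v(y)$, so $\tau(y)=\hat\Phi_{v(y)}(\hat z)$ is smooth. By symmetry, $\tau^{-1}$ is smooth. Finally, $\tau_*\mu$ and $\hat\mu$ give the same law of $x_0$, so they are equal by (A2).
\end{proof}

The second lemma says that the data determine certain sums over loops. Let two confined models be given. A \emph{pattern} consists of an open box $W=W_0\times\dots\times W_{L-1}$ with compact closure in $\U^L$, and four disjoint blocks of consecutive times in $\{3,\dots,L-1\}$. Two blocks are assigned to each model. For every $w\in\bar W$, the subword in a block of the true model must be regular at all points of $\bar S$, and likewise for the learned model.

For $3\le t<L$, set $\varphi_t=\varphi_*$ if a block of the true model starts at $t$, and $\varphi_t=\hat\varphi_*$ if a block of the learned model starts at $t$. Otherwise set $\varphi_t=1$. Define the weights
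\[
a(z,w)=\prod_{t=3}^{L-1}K\varphi_t(z_t),\qquad \hat a(\hat z,w)=\prod_{t=3}^{L-1}\hat K\varphi_t(\hat z_t).
\]

\begin{lemma}
\label{lem:trace}
Suppose two confined models satisfy (A1) and (A2) and have the same data, and fix a pattern. For almost every $w\in W$, each model has finitely many loops of positive weight with word $w$, and they are nondegenerate. Summing over these loops,
\begin{equation}
\sum_{z}\frac{a(z,w)\,K_{z_0}\otimes K_{z_1}\otimes K_{z_2}}{|\det(I-D\Phi_w(z))|}
=\sum_{\hat z}\frac{\hat a(\hat z,w)\,\hat K_{\hat z_0}\otimes\hat K_{\hat z_1}\otimes\hat K_{\hat z_2}}{|\det(I-D\hat\Phi_w(\hat z))|}.
\label{loopsum}
\end{equation}
\end{lemma}

\begin{proof}
For $\varphi\in C_b(\R^m)$ and $\chi\in C_c(\U)$, define an operator on $C_b(Z)$ by
\[
(T_{\varphi,\chi}\beta)(z)=K\varphi(z)\int\chi(u)\,\beta(\Phi_u(z))\,du .
\]
For any product $Q=T_{\psi_0,\eta_0}\cdots T_{\psi_{r-1},\eta_{r-1}}$ and any $\psi\in C_b(\R^m)$,
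\begin{equation}
\int QK\psi\,d\mu=\int\prod_{t<r}\eta_t(u_t)\ \mathbb{E}_{P_w}\Big[\psi(x_r)\prod_{t<r}\psi_t(x_t)\Big]\,dw .
\label{moments}
\end{equation}
These numbers are therefore the same in both models.

Fix $\varphi_0,\varphi_1,\varphi_2\in C_b(\R^m)$ and $\chi_t\in C_c(W_t)$, and let $T=T_{\varphi_0,\chi_0}\cdots T_{\varphi_{L-1},\chi_{L-1}}$. Thus
\[
T\beta(z)=\int G(z,w)\,\beta(\Phi_w(z))\,dw,\qquad G(z,w)=\prod_{t<L}\chi_t(u_t)\,K\varphi_t(z_t).
\]
Define $\hat T$ with the same test functions. Each step below applies to both models.

\emph{Step 1: $T$ is trace class.} Fix a smooth positive measure $\lambda$ on $M$. Split the product as $T=T_1T_2$, so that each factor contains a block of the true model. On the support of $G$, the state at the start of such a block lies in $\bar S$. Hence $(z,w)\mapsto(z,\Phi_w(z))$ is a submersion there. Integrating along its fibres, with $w$ in a compact set, shows that $T$ has a continuous kernel $k(z,y)$ with respect to $\lambda$. In the same way, $T_1$ and $T_2$ have continuous kernels $k_1$ and $k_2$.

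These kernels are bounded, and they vanish unless $y\in Y=Z\cap C$ for a fixed compact set $C\subset M$. For a product that starts with a block, this follows from the compactness of $\bar S\times\bar W$. Factors in front of the block only average the kernel in its first variable, with bounded weights.

Let $H$ be the complex space $L^2(Y,\lambda)$. Then $T$ maps $H$ boundedly into $C_b(Z)$, and $T_1,T_2$ are Hilbert--Schmidt on $H$. So $T$ is trace class on $H$, and
\begin{equation}
\tr T=\iint k_1(z,y)\,k_2(y,z)\,d\lambda(y)\,d\lambda(z)=\int_Z k(z,z)\,d\lambda(z).
\label{diag}
\end{equation}

\emph{Step 2: the data determine $\tr T$.} For a product $Q$ as in (\ref{moments}), let $\ell_Q(\beta)=\int QT\beta\,d\mu$. This is a bounded functional on $H$. For large $|s|$,
\[
\ell_Q\big((s-T)^{-1}K\psi\big)=\sum_{j\ge0}s^{-j-1}\int QT^{j+1}K\psi\,d\mu ,
\]
and the right side is determined by the data. The left side is meromorphic on $\mathbb{C}\setminus\{0\}$, because $T$ is compact. So the data determine its residue at each $\zeta\ne0$. This residue is
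\begin{equation}
\ell_Q(\Pi_\zeta K\psi),
\label{residue}
\end{equation}
where $\Pi_\zeta$ is the Riesz projection of $T$ at $\zeta$.

We claim that the array (\ref{residue}), indexed by $Q$ and $\psi$, has the same rank as $\Pi_\zeta$. By (A2), the functions $K\psi$ span a dense subspace of $H$. Hence the vectors $\Pi_\zeta K\psi$ span the range of $\Pi_\zeta$. It remains to check that the functionals $\ell_Q$ separate this range.

Let $\beta$ lie in the range, with $\ell_Q(\beta)=0$ for all $Q$, and put $f=T\beta\in C_b(Z)$. In $Q$, take $\psi_t=1$ for $t\ge1$ and let the $\eta_t$ tend to point masses. This gives
\[
\int K\psi_0\cdot(f\circ\Phi_v)\,d\mu=0\qquad\text{for all $\psi_0$ and all words $v$}.
\]
By (A2), $f\circ\Phi_v$ vanishes on $\supp\mu$. By (A1), $f=0$. Since $T$ is injective on the range of $\Pi_\zeta$, we get $\beta=0$, which proves the claim.

So $T$ and $\hat T$ have the same nonzero eigenvalues, with the same algebraic multiplicities. Lidskii's theorem \cite[Chapter 3]{simon} states that the trace of a trace class operator on a Hilbert space is the sum of these eigenvalues, counted with algebraic multiplicity. Therefore $\tr T=\tr\hat T$.

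\emph{Step 3: the trace is a sum over loops.} Let $\mathcal N$ be the set of $(z,w)\in M\times W$ such that $\Phi_w(z)=z$ and $w$ is regular at $z$. It is a manifold of dimension $nL$. It carries the smooth measure $\sigma$ given in local coordinates by $\delta(\Phi_w(z)-z)\,dz\,dw$. Since $k$ is a fibre integral of $G$, equation (\ref{diag}) reads
\[
\tr T=\int_{\mathcal N\cap(Z\times W)}G\,d\sigma .
\]
Now vary the $\chi_t$. By Step 2, the image of the measure $\prod_tK\varphi_t(z_t)\,d\sigma$ under the projection $(z,w)\mapsto w$ is the same measure on $W$ for both models.

The critical points of the projection $\mathcal N\to W$ are exactly the degenerate loops. By Sard's theorem, their words form a Lebesgue null set. At the other points the projection is a local diffeomorphism, and
\[
d\sigma=\frac{dw}{|\det(I-D\Phi_w(z))|}.
\]
So the absolutely continuous part of the image measure has as its density the left side of (\ref{loopsum}), integrated against $\varphi_0\otimes\varphi_1\otimes\varphi_2$. Letting these three functions run through a countable dense subset of $C_0(\R^m)$ proves (\ref{loopsum}) for almost every $w$.

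Finally, fix $w$ outside the null set. The loops in $M$ with word $w$ that lie in $\bar S$ at the start of a given block of the true model form a compact subset of $\mathcal N$. They are nondegenerate, hence isolated, hence finite in number. They include all loops of positive weight.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call $(z,u)\in Z\times\U$ \emph{matched} if some $\hat z$ satisfies $\hat K_{\hat z}=K_z$ and $\hat K_{\hat\Phi_u(\hat z)}=K_{\Phi_u(z)}$.

\emph{Step 1: loops give matched pairs.} Let $w$ satisfy the conclusion of Lemma \ref{lem:trace}, and let $(z,w)$ be a loop of positive weight. Different loops with word $w$ are at different states at each time, since the maps $\Phi_u$ are injective. By (A2), there is $\varphi$ with $K\varphi(z_2)=1$ and $K\varphi(z_2')=0$ for every other loop $z'$ in the sum. Integrating the third factor of (\ref{loopsum}) against $\varphi$ gives
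\[
K_{z_0}\otimes K_{z_1}=\sum_{\hat z}c_{\hat z}\,\hat K_{\hat z_0}\otimes\hat K_{\hat z_1}
\]
with real coefficients $c_{\hat z}$. Each of the two finite families of factors on the right is linearly independent. So the rank of the right side is the number of nonzero coefficients, and exactly one is nonzero. Taking marginals shows that $(z,u_0)$ is matched.

\emph{Step 2: every $(z,u)$ starts a suitable loop.} By (A1) for the learned model, $\hat\varphi_*(x_L)$ has positive mean under some word. The data agree, so the open set $S'=\{K\hat\varphi_*>0\}\subset Z$ is nonempty.

Let $(z_*,c)$ be a nondegenerate loop. By (A1), we can build a word $p$ from $z$ to $z_*$ as follows. It starts with $u$ and two more inputs. Twice, it steers to $S$ and applies $w_*$. Twice, it steers to $S'$ and applies $\hat w_*$. It then steers to $z_*$. Let $p'$ steer $z_*$ back to $z$, and consider the loops at $z$ with words
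\[
w^{(j)}=p\,c\,p'\,(pp')^{j-1},\qquad j\ge1 .
\]
Their multipliers are the eigenvalues of $B^jA$, where $A=D\Phi_c(z_*)$ and $B=D\Phi_{p'p}(z_*)$. By the Cayley--Hamilton theorem, the sequence
\[
\det(I-B^jA)=\sum_{i=0}^d(-1)^i\tr\big((\wedge^iB)^j\wedge^i\!A\big),\qquad j\ge0,
\]
satisfies a linear recurrence. Its constant coefficient is nonzero because $B$ is invertible. The term $j=0$ is nonzero, so some term with $j\ge1$ is nonzero. Fix this $j$.

A small box $W$ around $w^{(j)}$, with the four blocks in the first copy of $p$, is a pattern. By the implicit function theorem, each $w\in W$ has a loop $(z(w),w)$ of positive weight, where $z(\cdot)$ is smooth and $z(w^{(j)})=z$. Its derivative is
\[
\partial_wz=(I-D\Phi_w)^{-1}\partial_w\Phi_w .
\]
This is onto even when only the inputs in a block of the true model are varied. So $w\mapsto(z(w),u_0)$ is a submersion. By Step 1 and Fubini's theorem, almost every pair near $(z,u)$ is matched. Since $(z,u)$ was arbitrary, almost every pair in $Z\times\U$ is matched.

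\emph{Step 3: conclusion.} Preimages of null sets under local diffeomorphisms are null. By Fubini's theorem, there is a state $z$ such that, for almost every word $v$ of each length, all pairs $(z_t,u_t)$ along $v$ are matched. The learned channel is injective, so the matching states form a trajectory of the learned plant, starting at a state $\hat z$ that does not depend on $v$. Thus $K_{\Phi_v(z)}=\hat K_{\hat\Phi_v(\hat z)}$ for almost every $v$, and by continuity for every $v$. Lemma \ref{lem:one} completes the proof.
\end{proof}

We add three comments on the scope of the theorem.
\begin{itemize}
\item No experiment has to follow a periodic orbit. The loops may all be unstable, and they enter only through the poles of a generating function of the data.
\item Environmental latents that are redrawn independently at each frame are part of the channel. They need no separate treatment, as long as the resulting channel meets the assumptions.
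\item Gaussian control deviations of known covariance do no harm when $\U=\R^n$. They convolve the bounded continuous functions $w\mapsto\int\psi\,dP_w$ with a Gaussian, which is an injective operation.
\end{itemize}

\subsubsection{Controller Design}
\label{sec:control}

A controller is any measurable, possibly randomized rule that chooses $u_t$ from the frames $x_0,\dots,x_t$, the past inputs and the information about the reference. In the learned model, the reference is the unique sequence $\hat z_{d,t}$ with $\hat K_{\hat z_{d,t}}=K_{z_{d,t}}$.

\begin{theorem}
\label{thm:control}
Suppose the learned model is equivalent to the true one. Run any controller on the true model from an initial law $\nu$, and on the learned model from $\tau_*\nu$. Then the processes $(\tau(z_t),x_t,u_t)$ and $(\hat z_t,\hat x_t,\hat u_t)$ have the same law. In particular, asymptotic tracking has the same probability in both.
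\end{theorem}

\begin{proof}
By (\ref{equiv}), $\hat z_{d,t}=\tau(z_{d,t})$, so the reference information can be taken identical. Couple the systems so that $\hat z_0=\tau(z_0)$. If $\hat z_t=\tau(z_t)$ and the histories agree, the next frames have the same law and can be taken equal. The inputs are then equal, and $\hat z_{t+1}=\tau(z_{t+1})$. The last claim holds because $\tau$ is a homeomorphism and the reference stays in a compact set.
\end{proof}

Equality of data alone would only transfer statements about frames. Equivalence transfers statements about the hidden state, such as convergence to a reference or remaining in a safe set. The design can therefore be done entirely in the learned model.

\subsection{Extensions to Systems with Integrators}
\label{sec:ext}

If the dynamics do not depend on a position variable, every loop has the multiplier $1$, and Theorem \ref{thm:main} does not apply. A different argument works when some loop is not exponentially unstable.

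\begin{theorem}
\label{thm:neutral}
Suppose the true and the learned model satisfy (A1) and (A2) and are proper, and the true plant has a loop $(z_*,c)$ with all multipliers in the closed unit disc. If the loss (\ref{loss}) is zero, then the models are equivalent.
\end{theorem}

\begin{proof}
Call probability measures $\nu$ on $Z$ and $\hat\nu$ on $\hat Z$ \emph{twins} if the models started from them have the same data. The pair $(\mu,\hat\mu)$ is an example. Twins remain twins under applying a word, under mixtures and under weak limits. For a positive $\varphi\in C_b(\R^m)$, they also remain twins under the update
\begin{equation}
\nu\ \longmapsto\ \frac{(\Phi_c)_*(K\varphi\cdot\nu)}{\int K\varphi\,d\nu},
\label{update}
\end{equation}
which reweights the data by $\varphi(x_0)$ and then applies $c$.

Steer a point of $\supp\mu$ to $z_*$ by a regular word, and average over nearby words. This gives twins $(\nu_0,\hat\nu_0)$ such that $\nu_0$ dominates a positive multiple of Lebesgue measure in a chart around $z_*$.

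Fix a neighborhood $V$ of $z_*$ and $\epsilon>0$. Choose $b\in C_c(V)$ with $0\le b\le1=b(z_*)$. By properness, (A2) and the Hahn--Banach theorem, $K$ maps $C_0(\R^m)$ onto a dense subspace of $C_0(Z)$. Choose $\psi\in C_0(\R^m)$ with $\|K\psi-b\|_\infty\le\epsilon$, and add a constant to obtain $\varphi\ge1$. Let $\alpha=K\varphi$, and let $\nu_1,\nu_2,\dots$ be the iterates of $\nu_0$ under (\ref{update}). Then
\[
\prod_{j<N}\int\alpha\,d\nu_j=\int\prod_{j<N}\alpha(\Phi_c^j(z))\,d\nu_0(z).
\]

Let $0<\eta<1$. In a suitable norm on the chart, $|\Phi_c(z)-z_*|\le(1+\eta)|z-z_*|$ and $\alpha\ge\alpha(z_*)-\eta$ on a small ball of radius $\rho$. Points within $\rho(1+\eta)^{-N}$ of $z_*$ stay in this ball for $N$ iterations. So the right side is at least
\[
c_\eta\,(1+\eta)^{-Nd}\,(\alpha(z_*)-\eta)^N,\qquad c_\eta>0 .
\]
Taking $N$-th roots, and letting $N\to\infty$ and then $\eta\to0$, gives $\sup_j\int\alpha\,d\nu_j\ge\alpha(z_*)$. Hence $\nu_j(V)\ge\int b\,d\nu_j\ge1-3\epsilon$ for some $j$.

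It follows that there are twins $(\nu^i,\hat\nu^i)$ with $\nu^i\to\delta_{z_*}$. Along a subsequence, $\hat\nu^i$ converges vaguely to some $\hat\nu$. By properness, $\int\hat K\psi\,d\hat\nu=K\psi(z_*)$ for all $\psi\in C_0(\R^m)$. So $\hat\nu$ has mass one, the convergence is weak, and $(\delta_{z_*},\hat\nu)$ are twins.

Frames are independent when the plant starts at $z_*$. Hence, for every word $v$ and all $\psi_0,\psi_1\in C_b(\R^m)$,
\[
\int\hat K\psi_0(\hat z)\,\big[\hat K\psi_1(\hat\Phi_v(\hat z))-K\psi_1(\Phi_v(z_*))\big]\,d\hat\nu(\hat z)=0 .
\]
By (A2), the bracket vanishes on $\supp\hat\nu$. Lemma \ref{lem:one} now applies to $z_*$ and any $\hat z\in\supp\hat\nu$.
\end{proof}

\begin{corollary}
\label{cor:compact}
Let two models satisfy (A1) and (A2), with analytic plants on compact state manifolds. Suppose the true plant has a loop that is either nondegenerate or has all multipliers in the closed unit disc. If the models have the same data, they are equivalent.
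\end{corollary}

\begin{proof}
Both models are proper by compactness and confined by Remark \ref{rem:conf}. Apply Theorem \ref{thm:main} or Theorem \ref{thm:neutral}.
\end{proof}

\section{Results}

In this section, we apply the theorems to two plants from the class studied in \cite{zx}. We then examine what happens with weaker assumptions or less data.

\subsection{Results for the Spacecraft Attitude Model}

The model of \cite{zx} has state $z=(\theta,\omega)\in\R^6$ and dynamics
\begin{equation}
\dot\theta=\omega,\qquad J\dot\omega=(J\omega)\times\omega+u,\qquad J=\mathrm{diag}(J_x,J_y,J_z),
\label{craft}
\end{equation}
with $0<J_x<J_y<J_z$. Let $\U$ be any open neighborhood of $0$ in $\R^3$, and let $\Delta t>0$ be any sampling period.

\begin{proposition}
\label{prop:craft}
Suppose the sampled plant (\ref{craft}) is observed through a complete and proper channel.
\begin{enumerate}
\item Every proper model that satisfies (A1) and (A2) and has zero loss (\ref{loss}) is equivalent to the true one.
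\item For every rest state $z_d=(\theta_d,0)$ and every $p<1$, there are a controller and a neighborhood of $z_d$ from which $z_t\to z_d$ with probability at least $p$.
\end{enumerate}
\end{proposition}

The hypothesis covers $x=g(z)+\xi$ with $g$ continuous, injective and proper, and $\xi$ Gaussian with any unknown covariance. By Theorem \ref{thm:control}, the controller in part 2 can be designed and verified in the learned model.

\begin{proof}
\emph{Part 1.} At rest, all multipliers equal $1$. By Theorem \ref{thm:neutral}, it suffices to check (A1). The energy $E=\frac12\omega^TJ\omega$ satisfies $\dot E=u^T\omega$, so there is no finite escape. For $u=0$, the quantity
\[
J_x(J_y-J_x)\,\omega_x^2-J_z(J_z-J_y)\,\omega_z^2
\]
is conserved. If it is nonzero, then $\omega_x$ or $\omega_z$ never vanishes. If it is zero, then either $\omega_x$ never vanishes or $\omega$ is constant. Hence $\int_0^{\Delta t}\omega\,dt\neq0$ along every free motion with $\omega\ne0$, and a small held input strictly decreases $E$.

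The closure of the set of rates reachable from a given state is forward invariant, and $E$ attains its minimum on it. So it contains $\omega=0$.

The linearization at rest is a sampled double integrator on each axis. By the inverse function theorem, two inputs steer any state near a rest state exactly to it, uniformly in $\theta$. So every state can be steered to every rest state. The symmetry $(t,\omega)\mapsto(-t,-\omega)$ gives the converse, and (A1) follows.

\emph{Part 2.} Let $D$ be the closed unit ball around $z_d$. Choose continuous $\psi_i$ with $|\psi_i|\le1$ that determine probability measures, and put $\varrho(P,P')=\sum_{i\ge1}2^{-i}|\int\psi_i\,d(P-P')|$.

Suppose $\lceil\sqrt N\rceil$ frames are taken at states of $D$ within $N^{-1/2}$ of some $z\in D$. The expected $\varrho$-distance between their empirical law and its mean is at most $N^{-1/4}$. So this distance is at most $N^{-1/8}$ with probability at least $1-N^{-1/8}$. Estimate $z$ by a point $y\in D$ for which $K_y$ is closest to the empirical law. The map $y\mapsto K_y$ is a homeomorphism of $D$ onto its image. On the above event, the error is therefore at most some $\epsilon(N)$, where $\epsilon(N)\downarrow0$.

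The controller works in stages. Suppose a stage starts with
\begin{equation}
|\theta-\theta_d|\le\delta,\qquad|\omega|\le\delta/N,
\label{stage}
\end{equation}
where $\delta$ is small. Below, $C$ depends only on the plant and $\Delta t$.

Apply $u=0$ for $N$ steps. Conservation of energy gives $|\omega|\le C\delta/N$. Since $\dot\omega$ is quadratic in $\omega$, the rate changes by at most $C\delta^2/N$ in total. Estimate the initial and final attitudes $\tilde\theta_0,\tilde\theta_N$ from the first and last $\lceil\sqrt N\rceil$ frames, and set
\[
\tilde z=\Big(\tilde\theta_N,\ \frac{\tilde\theta_N-\tilde\theta_0}{N\Delta t}\Big).
\]
With probability at least $1-2N^{-1/8}$, this estimates the final state with error at most $\epsilon(N)$ in $\theta$ and $C(\epsilon(N)+\delta^2)/N$ in $\omega$.

Apply the two small inputs that steer $\tilde z$ to $z_d$, or zero inputs if $\tilde z$ is too far away. The rate dynamics do not involve $\theta$, so the error in $\omega$ grows by at most a constant factor. Hence (\ref{stage}) holds again, with $2N$ in place of $N$ and $\delta'=C(\epsilon(N)+\delta^2)$ in place of $\delta$. During the stage, the state stays within $C(\delta+\epsilon(N))$ of $z_d$.

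Choose $\delta_0$ small and then $N_0$ large. The successive values of $\delta$ stay at most $\delta_0$ and tend to zero. The total failure probability is at most $2\sum_{j\ge0}(2^jN_0)^{-1/8}$, which is below $1-p$ for large $N_0$.
\end{proof}

\subsection{Results for an Everywhere Unstable Plant}

Consider $\ddot q=F(q)+u$, with $F$ smooth, $0<F'\le C$ and $\U=\R$. The transition matrix of the variational equation over a time $s>0$ has determinant one, diagonal entries greater than one, and upper right entry at least $s$. So every loop is a saddle. It is nondegenerate, but Theorem \ref{thm:neutral} does not apply.

Transport the derivatives of $\Phi_{(u_0,u_1)}(z)$ with respect to $u_0$ and $u_1$ to the middle time. They become $(a_0,b_0)$ and $(-a_1,b_1)$, with $a_i\ge\Delta t^2/2$ and $b_i\ge\Delta t$. The Jacobian of the two-step input map thus has bounded entries, and its determinant has modulus at least $\Delta t^3$. By Hadamard's global inverse function theorem, this map is a diffeomorphism of $\R^2$. So (A1) holds, and every word of length two is regular everywhere.

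Theorem \ref{thm:main} therefore applies to $x=g(z)+\xi$, for any continuous, injective and proper $g$ and any bounded noise. The sampling period and the noise amplitude are arbitrary.

\subsection{Results under Weaker Assumptions}

Along a fixed word, the frames are conditionally independent views of $z_0$. One might expect three complete views to identify the model, as they do for finitely many states. This is false, which is why Lemma \ref{lem:trace} is needed to pass to a finite mixture.

\begin{proposition}
\label{prop:views}
Take any two plants on compact state manifolds, of any dimensions, and a word $w$ of any length $L$. Suppose each plant has a trajectory under $w$ with $L+1$ distinct states. Then there are initial laws with densities and complete channels such that $P_w=\hat P_w$.
\end{proposition}

\begin{proof}
Choose a small closed coordinate ball $V$ whose images $V_0=V,V_1,\dots,V_L$ along $w$ are disjoint. Let $\mu$ be uniform on $V$. Choose $\hat V$ and $\hat\mu$ likewise.

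We use a back-and-forth construction. For each $t=0,\dots,L$, keep a list of polynomials on $V$ and a list of equal length on $\hat V$. Each list starts with the constant $1$. A \emph{product} has one factor from each list on its side. We maintain two properties: the products on each side are linearly independent, and corresponding products have equal integrals.

To extend list $t$, choose a polynomial $p$ on $V$ whose degree exceeds that of all current products. Such polynomials are dense in $C(V)$. Its partner $\hat p$ must satisfy
\[
\int\hat p\,\hat q\,d\hat\mu=\int p\,q\,d\mu
\]
for all corresponding products $q,\hat q$ whose factor from list $t$ is $1$. The $\hat q$ are linearly independent, so this finite linear system has a polynomial solution. The solution set has finite codimension, so we can choose $\hat p$ of degree greater than that of all current products. Append $p$ and $\hat p$. Comparing degrees shows that independence is preserved.

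Alternate the two sides and the values of $t$, choosing from dense sequences of targets. In the limit, every list is dense in $C(V)$ or $C(\hat V)$, and all corresponding integrals agree.

Transport each member of list $t$ to $V_t$. Extend it to a continuous function on $Z$ that vanishes on the other balls, and do the same on $\hat Z$. Add, on each side, a dense sequence of the continuous functions that vanish on all the balls, paired arbitrarily. Enumerate all pairs as $(f_i,\hat f_i)_{i\ge1}$, and scale each pair by a common factor so that $|f_i|,|\hat f_i|\le1$. Define integer-valued channels by
\[
K_z(\pm i)=2^{-i-1}(1\pm f_i(z)),\qquad \hat K_{\hat z}(\pm i)=2^{-i-1}(1\pm\hat f_i(\hat z)).
\]
A signed measure that annihilates all $f_i$ is carried by the balls and vanishes on each of them. So $K$ is complete, and so is $\hat K$. Expanding the probability of any output sequence gives the same linear combination of corresponding integrals on both sides.
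\end{proof}

Pairs of frames, the training data used in \cite{zx}, can be insufficient even when all inputs are available. On the circle, let $z_{t+1}=z_t+u_t$ with $z_0$ uniform, and let $x_t=e^{\mathrm{i}(z_t+\xi_t)}$. Let $\xi_t$ equal $0$ with probability $2/3$ and $1$ otherwise. This channel is complete. Replacing $\xi_t$ by $-\xi_t$ leaves the law of $(x_0,x_1)$ unchanged for every input. The two models are not equivalent, because $\tau$ would have to be a rotation.

Finally, it is not enough that distinct states have distinct observation laws.

\begin{proposition}
Theorem \ref{thm:main} fails if (A2) is replaced by injectivity of $z\mapsto K_z$.
\end{proposition}

\begin{proof}
On $Z=(\R/2\pi\mathbb Z)^2$, let $\mu$ be uniform, $\U=\R^2$, and
\[
\Phi_u(z)=A^Nz+u,\qquad A=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad N\ge1 .
\]
Let $f_1,\dots,f_4$ be the sines and cosines of the two coordinates, and put $K_z(\pm i)=(1\pm f_i(z))/8$. These models are controllable and confined, their loops are nondegenerate, and the channel is injective.

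A nonempty product of terms $f_{i_t}(z_t)$ at distinct times is a trigonometric polynomial in $z_0$. Its frequencies are the sums $\sum_tA^{Nt}e_t$, where each $e_t$ is a signed coordinate vector. Let $\gamma$ be the golden ratio, and pair such a sum with the eigenvector $(\gamma,1)$ of $A^N$, whose eigenvalue is $\Lambda=\gamma^{2N}$. The last term, at time $t$, has modulus at least $\Lambda^t$. The earlier terms total less than $\gamma\Lambda^t/(\Lambda-1)\le\Lambda^t$.

So no frequency is zero, and the product has mean zero. The frames are therefore i.i.d.\ uniform for every word and every $N$. Models with different $N$ have different multipliers and are not equivalent.
\end{proof}

\section{Discussion}

We have shown that observation noise of unknown form does not prevent the identification of a controllable nonlinear plant, under the assumptions of Theorem \ref{thm:main} or Theorem \ref{thm:neutral}. The input is what makes the first proof work: it smooths the transfer operators and lets periodic orbits pass through every state. For the spacecraft model with a proper mixing function, noisy trajectories determine the plant exactly. The instability under training noise observed in \cite{zx} is thus not forced by the noise itself.

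The results have limitations. They concern exact minimizers of a population loss over windows of unbounded length, and the learned model must satisfy the stated assumptions too. We give no sample complexity, and we do not know when a bounded window with all inputs suffices. Plants in which every loop has both a multiplier equal to one and an unstable multiplier are not covered. Neither are plants with only unstable loops on an unbounded state space under Gaussian noise, since these models are not confined. Process noise of unknown law and environmental latents with memory also remain open. In those cases the trace is in general an integral over a continuum of loops, and Proposition \ref{prop:views} shows that the finite mixture step has no direct replacement.

\end{document}
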